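**A POLYLOGARITHMIC BOUND ON THE GAP BETWEEN SPECTRAL AND NORM CONDITIONS FOR THE MODULUS ITERATION**

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The fixed point iteration $z\mapsto D|z|+b$ for the linear complementarity problem converges when $D$ is a contraction in an absolute norm. An obstruction to such a norm is $\theta(D)$, the largest spectral radius of $DT$ over real diagonal $T$ with entries in $[-1,1]$. This paper shows that, up to a polylogarithmic factor, it is the only obstruction. For every real $m\times m$ matrix $D$, $m\ge2$,
$$\inf_\Gamma\|\Gamma D\Gamma^{-1}\|_2\le C(\ln m)^3\,\theta(D),$$
where $\Gamma$ ranges over positive diagonal matrices and $C$ is an absolute constant. Consequently the complex structured singular value of a real matrix, for diagonal perturbations, is within a factor $O(\ln^3m)$ of its diagonal scaling bound. The classical factor is linear in $m$. Rational problems with $\theta(D)\le(1-\delta)/2$ are also shown to be solvable in time polynomial in the input length and $1/\delta$.

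Key Words: linear complementarity problem, modulus algorithm, absolute norm, spectral radius, diagonal scaling, structured singular value.

## 1. INTRODUCTION.

The linear complementarity problem $(q,M)$, with data $M\in R^{m\times m}$ and $q\in R^m$, asks for a solution of
$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad y^tx=0 .$$
Its applications and the pivoting methods for it are described in [2]. If $I+M$ is invertible, the substitution $x=|z|+z$, $y=|z|-z$ of van Bokhoven [14] leads to the iteration
$$z^{(n+1)}=D|z^{(n)}|+b,\qquad D=(I+M)^{-1}(I-M),\quad b=-(I+M)^{-1}q. \tag{1}$$

For symmetric positive definite $M$ the spectral radius of $D$ is a contraction factor for (1). For nonsymmetric $M$, Kappel and Watson [6] proved convergence when $\|\Gamma D\Gamma^{-1}\|_p<1$ for some positive diagonal $\Gamma$ and some $p$. Since the norm was hard to find, their programs used spectral radii instead. They observed that a spectral radius below one might not produce any suitable absolute norm. This raises the question of how well eigenvalues determine the best such norm.

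The eigenvalues of $D$ alone do not suffice (see Section 5). However, the difference of two sequences generated by (1) is multiplied at each step by a matrix $DT$, with $T$ diagonal and $|T_{jj}|\le1$. Let $\theta(D)$ be the largest spectral radius of these matrices, and let $\nu(D)=\inf_\Gamma\|\Gamma D\Gamma^{-1}\|_2$. The infimum of $\|D\|$ over absolute norms lies between $\theta(D)$ and $\nu(D)$.

The same comparison is known in control theory. Allowing complex $T$ gives Doyle's structured singular value $\mu(D)$, for which $\nu(D)$ is the standard upper bound [3]. The two are equal for $m\le3$, and for real matrices with $m\le5$ [3,13]. The growth of their ratio is a problem posed by Megretski [8], and Treil [12] proved that it is unbounded over complex matrices. Rump's cycle inequalities [10,11] bound the ratio by $O(m)$. To our knowledge, no bound growing more slowly than a power of $m$ has been available, even for real matrices.

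The main result here, Theorem 1, is that for real $D$ and $m\ge2$,
$$\nu(D)\le C(\ln m)^3\,\theta(D).$$
Thus a bound on the eigenvalues of the individual matrices $DT$ controls all of their products, with a polylogarithmic loss per factor. The proof perturbs a matrix for which the ratio is largest. Real perturbations cannot increase the ratio, and complex conjugation then shows that imaginary perturbations have almost no first order effect on a suitably scaled norm. A random imaginary perturbation contradicts this unless the ratio is $O(\ln^3m)$.

Finally, Theorem 2 shows that for polynomial time solvability of rational problems, any fixed bound on $\theta(D)$ below $1/2$ is enough.

## 2. NOTATION.

Throughout, $m\ge2$ and $i=\sqrt{-1}$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the spectral radius by $\rho$. Write $\langle a,c\rangle=\sum_j\bar a_jc_j$ and $[A,B]=AB-BA$. A signature matrix is a diagonal matrix with diagonal entries $\pm1$.

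For $\psi\in C^m$, let $A^\psi$ have entries $A_{jk}e^{\psi_j-\psi_k}$. For an even integer $p\ge2$, let $\|A\|_{(p)}$ be the Schatten norm, that is, the $p$-norm of the singular values. Then $\|A\|\le\|A\|_{(p)}\le\|A\|_F$. Define
$$\nu(A)=\inf_{\psi\in R^m}\|A^\psi\|,\qquad \nu_p(A)=\inf_{\psi\in R^m}\|A^\psi\|_{(p)},$$
$$\theta(A)=\max_T\rho(AT),\qquad \mu(A)=\max_Z\rho(AZ),$$
where $T$ ranges over real, and $Z$ over complex, diagonal matrices of norm at most one. All four quantities are invariant under $A\mapsto A^\psi$, and $\theta\le\mu\le\nu\le\nu_p$. The function $\mu$ is continuous and does not increase on passing to a principal submatrix. Also, $\mu(A)<1$ exactly when $\det(I-AZ)\ne0$ for all such $Z$.

For diagonal $Z$ with $\|Z\|\mu(D)<1$, put $N(Z)=(I-DZ)^{-1}D$. Then
$$N(Z')-N(Z)=N(Z)(Z'-Z)N(Z'). \tag{2}$$
The identity $\det(I-D(Z+Z'))=\det(I-DZ)\det(I-N(Z)Z')$ gives
$$\mu(N(Z))\le\frac{\mu(D)}{1-\|Z\|\mu(D)}. \tag{3}$$

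The following scaling fact is standard [5].

(S) If the product of the $|B_{jk}|$ along every cycle of length $n$ is at most $\kappa^n$, where $\kappa>0$, then $\max_{j,k}|B^\psi_{jk}|\le\kappa$ for some real $\psi$.

Indeed, take $e^{\psi_k}$ to be the largest product of the numbers $|B_{jl}|/\kappa$ along a walk ending at $k$, the empty walk included.

## 3. DERIVATION OF THE BASIC ESTIMATES.

The first lemma uses a complexification device of Visser [16].

**Lemma 1.** $\mu(A)\le2\theta(A)$.

Proof:

Let $Z$ be diagonal with $\|Z\|\le1$. For $|w|=1$,
$$A(Z+w^2\bar Z)=2wA\,\mathrm{Re}(\bar wZ).$$
Hence the polynomial $\mathrm{tr}\,(A(Z+w^2\bar Z))^n$ in $w$ has modulus at most $m(2\theta(A))^n$ on the unit circle, and therefore at $w=0$. Now use $\rho(AZ)=\limsup_n|\mathrm{tr}(AZ)^n|^{1/n}$.

Q.E.D.

The next lemma is a form of the known linear bound [10,11]. A short proof is included.

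**Lemma 2.** $\nu_p(A)\le2m\,\mu(A)$ for every complex $A$.

Proof:

By homogeneity and (S), it suffices to show that $\mu(A)<1$ implies
$$\pi:=|A_{12}A_{23}\cdots A_{n1}|\le2^n.$$
This is clear for $n=1$. For $n>1$, restrict $A$ to its first $n$ indices and put
$$A'_{jk}=A_{jk}+wA_{jn}A_{nk}\qquad (j,k<n,\ |w|=1/2).$$
The number $z=w/(1+wA_{nn})$ has modulus at most one, and
$$\det(I-A\,\mathrm{diag}(Z',z))=(1-zA_{nn})\det(I-A'Z').$$
Thus $\mu(A')<1$, and by induction $|A'_{12}\cdots A'_{n-1,1}|\le2^{n-1}$.

The mean of $\ln|a+wc|$ over $|w|=1/2$ is $\ln\max(|a|,|c|/2)$. Use the lower bound $|c|/2$ for the last factor and $|a|$ for the others. This gives $\pi/2\le2^{n-1}$.

Q.E.D.

The third lemma is a finite dimensional case of complex interpolation [1].

**Lemma 3.** Let $\|\cdot\|_*$ be $\|\cdot\|$ or $\|\cdot\|_{(p)}$, and let $A(\lambda)$ be holomorphic near a closed disc.

a) For fixed $A$, the function $\ln\|A^\psi\|_*$ is convex in $\psi\in R^m$.

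b) If $\psi(\lambda)\in R^m$ is continuous on the disc and harmonic inside, then $\ln\|A(\lambda)^{\psi(\lambda)}\|_*$ is subharmonic inside.

c) If $\phi$ is continuous on the boundary circle and $\ln\nu_p(A(\lambda))<\phi(\lambda)$ there, then some continuous $\psi(\lambda)$ satisfies $\ln\|A(\lambda)^{\psi(\lambda)}\|_{(p)}<\phi(\lambda)$ there.

d) $\ln\nu_p(A(\lambda))$ is subharmonic, the value $-\infty$ being allowed.

Proof:

For complex $\Phi$, the matrices $A^\Phi$ and $A^{\mathrm{Re}\,\Phi}$ are unitarily similar. Part a) is therefore the three lines theorem applied to $A^{(1-z)\psi+z\psi'}$. For b), write $\psi=\mathrm{Re}\,\Phi$ with $\Phi$ holomorphic, and recall that the logarithm of the norm of a holomorphic function is subharmonic.

In c), a constant $\psi$ works near each point of the circle. By a), these choices can be combined with a partition of unity.

The function in d) is upper semicontinuous. Extend the $\psi$ of c) harmonically and apply b). The value of the function at the center is then at most the mean of any continuous strict majorant on the circle. This gives the submean inequality on every disc.

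Q.E.D.

## 4. DERIVATION OF THE NORM BOUND.

Fix $m$ and an even integer $p=2r$. The real matrices with $\|D\|_{(p)}=\nu_p(D)=1$ form a nonempty compact set. **In Lemmas 4–7, $D$ is a member of this set with the least value of $\mu$.** Put $G=1/\mu(D)$. By Lemma 2, $G\le2m$. Moreover
$$\nu_p(A)\le G\,\mu(A)\qquad\text{for every real }m\times m\text{ matrix }A. \tag{4}$$
To see this, suppose that $\nu_p(A)=1$ and take a limit point of a minimizing sequence $A^\psi$. It belongs to the compact set and has the same $\mu$ as $A$.

Let $D=P\Sigma Q^t$ be a real singular value decomposition, and put
$$U=Q\Sigma^rQ^t,\qquad V=P\Sigma^rQ^t,\qquad K=P\Sigma^{p-1}Q^t .$$
The matrix $K$ is the gradient of $\|\cdot\|_{(p)}$ at $D$, and $|\mathrm{tr}\,K^tA|\le\|A\|_{(p)}$ for every complex $A$. Let $U_j$ and $V_j$ denote the rows of $U$ and $V$.

**Lemma 4.**

a) $\|U_j\|^2=\|V_j\|^2=:\omega_j$, and $\sum_j\omega_j=1$.

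b) $\|DU-V\|_F^2=\|D^tV-U\|_F^2\le(\ln m)/p$.

c) $\sum_j|\langle U_j,V_j\rangle|\le1/G+\sqrt{(\ln m)/p}$.

Proof:

The function $\|D^\psi\|_{(p)}$ is least at $\psi=0$. Its partial derivatives there are the diagonal entries of $DK^t-K^tD=VV^t-UU^t$. Also $\mathrm{tr}\,UU^t=\sum\sigma_j^p=1$. This proves a).

Both quantities in b) equal $\sum\sigma_j^p(1-\sigma_j)^2$. This is at most $-\sum\sigma_j^p\ln\sigma_j$, which is $1/p$ times the entropy of a distribution on $m$ points.

For c), choose a signature matrix $S$ such that
$$\beta:=\mathrm{tr}(K^tDSD)=\mathrm{tr}(SDUU^t)=\sum_j|\langle U_j,(DU)_j\rangle| .$$
For small $x>0$, (3) and (4) provide $\psi_x$ such that $B_x=N(xS)^{\psi_x}$ satisfies
$$\|B_x\|_{(p)}\le G/(G-x)+x^2. \tag{5}$$
Put $D_x=D^{\psi_x}=B_x(I+xSB_x)^{-1}$. Then $1\le\|D_x\|_{(p)}\to1$ as $x\to0$.

We claim that $D_x\to D$. Regard $\ln\|D^\psi\|_{(p)}$ as a convex function on the linear space of arrays $(\psi_j-\psi_k)$, indexed by the pairs with $D_{jk}\ne0$. Suppose that a nonzero array were a minimizer. Then the real analytic function $s\mapsto\|D^{s\psi}\|_{(p)}^p$ would be constant on $[0,1]$, hence on $R$, although some entry of $D^{s\psi}$ is unbounded. So the minimizer is unique. By convexity every minimizing sequence converges to it, which proves the claim.

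It follows that $B_x=D_x+xDSD+o(x)$. The norm is continuously differentiable near $D$, so
$$\|B_x\|_{(p)}=\|D_x\|_{(p)}+x\beta+o(x)\ge1+x\beta+o(x).$$
Comparison with (5) gives $\beta\le1/G$. Part c) now follows from b) and the Cauchy–Schwarz inequality.

Q.E.D.

Put
$$\varepsilon=\frac{3\ln m}{G},$$
and assume in Lemmas 5–7 that $\varepsilon\le1/10$. The point of the next lemma is that its second estimate has no term linear in $t$. This is where it is essential that $D$ is real.

**Lemma 5.** For every signature matrix $S$ there is a $\psi_S\in R^m$ such that
$$\|D^{\psi_S}\|_{(p)}\le e^\varepsilon,\qquad \|N(itS)^{\psi_S}\|\le e^{\varepsilon+32t^2}\quad(0<t\le1/8).$$

Proof:

Let $\ell=G/2\le m$ and $f(\lambda)=\ln\nu_p(N(\lambda S))$. By Lemma 3, $f$ is subharmonic for $|\lambda|<G$. Lemma 2 and (3) give $f\le\ln m$ for $|\lambda|\le\ell$. For real $x$ with $|x|\le\ell$, the matrix $N(xS)$ is real, so (3) and (4) give
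$$f(x)\le-\ln(1-|x|/G)\le|x|/\ell .$$

On the upper half of the disc $|\lambda|<\ell$, write $\lambda=|\lambda|e^{i\varphi}$ and define
$$H_1=\frac1\ell\Big[\Big(1-\frac{2\varphi}\pi\Big)\mathrm{Re}\,\lambda+\frac2\pi\,\mathrm{Im}\,\lambda\,\ln\frac\ell{|\lambda|}\Big],\qquad H_2=\frac{2\ln m}\pi\arg\frac{\ell+\lambda}{\ell-\lambda}.$$
The bracket is the real part of $\lambda+(2i/\pi)\lambda\ln(\lambda/\ell)$. Both functions are harmonic and nonnegative. On the diameter $H_1=|x|/\ell$, and on the arc $H_2=\ln m$. Hence $f\le H_1+H_2$.

For $|\lambda|\le1/4$ this gives
$$f(\lambda)\le\frac1\ell\Big[\frac14+\frac{\ln(4m)}{2\pi}+\frac{\ln m}2\Big]<\varepsilon .$$
The same bound holds in the lower half plane, since $N(\bar\lambda S)=\overline{N(\lambda S)}$.

By Lemma 3c), choose a continuous $\psi(\lambda)$ on $|\lambda|=1/4$ with
$$\|N(\lambda S)^{\psi(\lambda)}\|_{(p)}\le e^\varepsilon. \tag{6}$$
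Since $D$ is real, $\psi(\bar\lambda)$ also satisfies (6) at $\lambda$. By Lemma 3a) the two may be averaged, so assume that $\psi(\bar\lambda)=\psi(\lambda)$. Extend $\psi$ harmonically. By Lemma 3b), (6) holds on the whole disc. Set $\psi_S=\psi(0)$. The first assertion is (6) at $\lambda=0$.

Let $a=4t$. By symmetry, $\psi(it)$ is the mean of the boundary values against the symmetrized Poisson kernel
$$\frac{(1-a^2)(1+a^2)}{(1+a^2)^2-4a^2\sin^2\varphi}\le\frac{1+a^2}{1-a^2}.$$
Since $\psi(0)$ is their mean against the kernel $1$,
$$\psi(0)=(1-\gamma)\psi(it)+\gamma\psi',\qquad \gamma=\frac{2a^2}{1+a^2}\le32t^2,$$
where $\psi'$ is a weighted average of boundary values.

For $|\lambda|=1/4$ we have $|it-\lambda|\le1/2$, so (2) and (6) give
$$\|N(itS)^{\psi(\lambda)}\|\le\frac{e^\varepsilon}{1-e^\varepsilon/2}\le e .$$
By convexity, $\ln\|N(itS)^{\psi'}\|\le1$. Another use of convexity, with (6) at $it$, gives $\ln\|N(itS)^{\psi(0)}\|\le\varepsilon+\gamma$.

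Q.E.D.

The scaling $\psi_S$ depends on $S$, and so might hide the effect of the perturbation. The next two lemmas rule this out. The first shows that $\psi_S$ varies little across the entries of $U$ and $V$.

**Lemma 6.** If $\psi\in R^m$ and $\|D^\psi\|_{(p)}\le e^\varepsilon$, then
$$\int_0^1\sum_{j,k}(U_{jk}^2+V_{jk}^2)\big(1-\cos\tau(\psi_j-\psi_k)\big)\,d\tau\le8p\varepsilon .$$

Proof:

The entire function $g(z)=\mathrm{tr}(K^tD^{z\psi})$ is real on the real axis. It satisfies $g(0)=1$, and $g'(0)=0$ by Lemma 4a). By Lemma 3a), $|g(z)|\le e^{\varepsilon\,\mathrm{Re}\,z}$ on the strip $0\le\mathrm{Re}\,z\le1$. Hence
$$h(z)=1-\mathrm{Re}\,(e^{-\varepsilon z}g(z))$$
is bounded, harmonic and nonnegative on the strip, and $h(x)/x\to\varepsilon$ as $x\downarrow0$. The Poisson formula for the strip gives
$$h(x)\ge\int_{-1}^1\frac{\sin\pi x}{2(\cosh\pi\tau-\cos\pi x)}\,h(i\tau)\,d\tau .$$
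Replace $\cosh\pi\tau$ by $\cosh\pi$, divide by $x$, and let $x\downarrow0$. Since $h(i\tau)$ is even and $\pi/(\cosh\pi-1)>1/4$, we obtain $\int_0^1h(i\tau)\,d\tau\le4\varepsilon$. Therefore
$$\int_0^1(1-\mathrm{Re}\,g(i\tau))\,d\tau\le5\varepsilon. \tag{7}$$

Fix $\tau$. Let $E=\mathrm{diag}(e^{i\tau\psi_j})$, $W=\mathrm{diag}(E,E)$, and
$$A=\begin{bmatrix}0&D\\D^t&0\end{bmatrix},\qquad A'=WAW^* .$$
Let $A$ have eigenvalues $\alpha_j$ and orthonormal eigenvectors $a_j$. For real functions $F_1,F_2$,
$$\mathrm{tr}\prod_{n=1}^2\big(F_n(A)-F_n(A')\big)=\sum_{j,k}|\langle a_j,Wa_k\rangle|^2\prod_{n=1}^2\big(F_n(\alpha_j)-F_n(\alpha_k)\big).$$
Let $F(s)$ be $|s|^r$ or $|s|^r\,\mathrm{sign}\,s$. The Cauchy–Schwarz inequality applied to $\int F'$ gives the Stroock–Varopoulos inequality [15]
$$(F(s)-F(s'))^2\le\frac{r^2}{p-1}(s-s')(s^{p-1}-s'^{\,p-1}).$$
Since $r^2/(p-1)\le r$, it follows that
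$$\|F(A)-F(A')\|_F^2\le r\,\mathrm{tr}\big[(A-A')(A^{p-1}-A'^{\,p-1})\big]=4r(1-\mathrm{Re}\,g(i\tau)).$$

For the first choice of $F$, the matrix $F(A)$ has a diagonal block $U$. For the second, it has off-diagonal blocks $V$ and $V^t$. Also
$$\|B-EBE^*\|_F^2=2\sum_{j,k}B_{jk}^2\big(1-\cos\tau(\psi_j-\psi_k)\big)$$
for real $B$. So the integrand in the lemma is at most $(2r+r)(1-\mathrm{Re}\,g(i\tau))$. By (7), its integral is at most $15r\varepsilon\le8p\varepsilon$.

Q.E.D.

The next lemma builds a partition of unity on whose pieces a random scaling is nearly constant, without looking at that scaling. Its entropy argument is the one used in correlation rounding [9].

**Lemma 7.** Let $\psi$ be a random vector with finitely many values, each satisfying $\|D^\psi\|_{(p)}\le e^\varepsilon$. Let $L\ge1$ be an integer and $0<\eta\le1$. Then there are finitely many random real diagonal matrices $X_a$, jointly independent of $\psi$, and sets $J_a\subset\{1,\dots,m\}$, depending on $\psi$ and the $X_a$, such that

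a) $\sum_aX_a^2=I$;

b) $\mathbb E\sum_a\big(\|[X_a,U]\|_F^2+\|[X_a,V]\|_F^2\big)\le16Lp\varepsilon$;

c) $|\psi_j-\psi_k|\le2\eta$ for $j,k\in J_a$;

d) $\mathbb E\sum_a\sum_{j\notin J_a}\omega_j(X_a)_{jj}^2\le8(\ln m)/(L\eta^2)$.

Proof:

Take copies $\psi^1,\dots,\psi^L$ of $\psi$, numbers $\tau_l$ uniform on $[0,1]$, and numbers $\alpha_l$ uniform on $[0,2\pi]$, all independent of each other and of $\psi$. Put
$$c^l_0(j)=\cos(\tau_l\psi^l_j+\alpha_l),\qquad c^l_1(j)=\sin(\tau_l\psi^l_j+\alpha_l).$$
For $0\le n\le L$ and $a\in\{0,1\}^n$, define $(X_a)_{jj}=\prod_{l\le n}c^l_{a_l}(j)$. For each $n$, a) holds, and
$$\sum_a\big((X_a)_{jj}-(X_a)_{kk}\big)^2=2-2\prod_{l\le n}\cos\tau_l(\psi^l_j-\psi^l_k)\le2\sum_{l\le n}\big(1-\cos\tau_l(\psi^l_j-\psi^l_k)\big).$$
So b) follows from Lemma 6. It remains to choose $n$.

Give the pair $(j,a)$ probability $\omega_j(X_a)_{jj}^2$, and let $\mathcal H_n$ be the expected conditional entropy of $j$ given $a$. Since $0\le\mathcal H_n\le\ln m$, there is an $n<L$ with
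$$\mathcal H_n-\mathcal H_{n+1}\le(\ln m)/L.$$
Fix this $n$. The difference is the expected mutual information of $j$ and $a_{n+1}$, given $a=(a_1,\dots,a_n)$. By Pinsker's inequality it is at least twice the expected conditional variance of $c^{n+1}_0(j)^2$.

Let $j,k$ be independent samples from the conditional distribution given $a$, and put $\Delta=\psi^{n+1}_j-\psi^{n+1}_k$. Averaging first over $\alpha_{n+1}$ and then over $\tau_{n+1}$ gives
$$\frac{\ln m}L\ge\frac14\,\mathbb E(1-\cos2\tau_{n+1}\Delta)=\frac14\,\mathbb E\Big(1-\frac{\sin2\Delta}{2\Delta}\Big)\ge\frac{\eta^2}8\Pr(|\Delta|>\eta).$$
The vector $\psi^{n+1}$ is independent of the $X_a$, so it may be replaced here by $\psi$. For each $a$, take $J_a=\{j:|\psi_j-\psi_k|\le\eta\}$, with $k$ chosen to maximize the conditional probability of this set. Then c) and d) hold.

Q.E.D.

**Theorem 1.** There is an absolute constant $C$ such that every real $m\times m$ matrix $A$, $m\ge2$, satisfies
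$$\theta(A)\le\mu(A)\le\nu(A)\le C(\ln m)^3\,\theta(A).$$

Proof:

Set $t=1/200$ and $\eta=10^{-5}$. Let $p$ be the least even integer with $p\ge\eta^{-2}\ln m$, and let $L=\lceil8\eta^{-6}\ln m\rceil$. Take $D$, $G$ and $\varepsilon$ as above. We show that
$$16Lp\varepsilon>\eta^2. \tag{8}$$
This gives $G<48\eta^{-2}Lp\ln m=O(\ln^3m)$, and the theorem follows from (4), Lemma 1 and $\nu\le\nu_p$.

Suppose that (8) fails. Then $\varepsilon\le\eta$ and $1/G\le\eta$, so Lemmas 5–7 apply.

*Choice of the perturbation.* Let $\zeta$ be a standard complex Gaussian vector, with $\mathbb E\zeta\zeta^*=I$. Put $u=U\zeta$ and $v=V\zeta$. Choose the signature matrix $S=S(\zeta)$ so that
$$\mathrm{Re}\,\big(i\langle u,Sv\rangle\big)=\sum_j|\mathrm{Im}\,\bar u_jv_j| .$$
For $\omega_j>0$, let $c_j=\langle U_j,V_j\rangle/\omega_j$, a real number. Then $v_j=c_ju_j+\sqrt{1-c_j^2}\,w_j$, where $u_j,w_j$ are independent complex Gaussians of variance $\omega_j$. Hence
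$$\mathbb E|\mathrm{Im}\,\bar u_jv_j|=\tfrac12\omega_j\sqrt{1-c_j^2}\ge\tfrac12\omega_j(1-|c_j|).$$
By Lemma 4c),
$$\mathbb E\,\mathrm{Re}\,\big(i\langle u,Sv\rangle\big)\ge\tfrac12-\eta. \tag{9}$$

*Localization.* Apply Lemma 7 to $\psi=\psi_{S(\zeta)}$, constructing the $X_a$ independently of $\zeta$. On families $\mathbf f=(f_a)$ of random vectors, use the inner product $\mathbb E\sum_a\langle f_a,g_a\rangle$ and its norm. Matrices act on each member of a family.

The families $\mathbf u=(X_au)$ and $\mathbf v=(X_av)$ have norm one. Moreover
$$DX_aU-X_aV=D[X_a,U]+(DU-V)X_a-[X_a,V],$$
$$D^tX_aV-X_aU=D^t[X_a,V]+(D^tV-U)X_a-[X_a,U].$$
Since $\zeta$ is independent of the $X_a$, averaging over $\zeta$ produces Frobenius norms. Lemmas 4b), 7a) and 7b), together with $\|D\|\le1$, therefore give
$$\|D\mathbf u-\mathbf v\|\le3\eta,\qquad\|D^t\mathbf v-\mathbf u\|\le3\eta. \tag{10}$$
Write $N=N(itS)$. We estimate $\Lambda=\mathrm{Re}\langle\mathbf v,N\mathbf u\rangle$ in two ways.

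*Lower bound.* The Neumann series gives $\|N-D-itDSD\|\le2t^2$. By (10),
$$\mathrm{Re}\langle\mathbf v,D\mathbf u\rangle\ge1-3\eta,\qquad|\langle D^t\mathbf v,SD\mathbf u\rangle-\langle\mathbf u,S\mathbf v\rangle|\le6\eta .$$
The $X_a$ commute with $S$, so $\langle\mathbf u,S\mathbf v\rangle=\mathbb E\langle u,Sv\rangle$ by Lemma 7a). By (9),
$$\Lambda\ge1-3\eta+t\big(\tfrac12-7\eta\big)-2t^2>1.002 .$$

*Upper bound.* By Lemmas 5 and 7c), the principal submatrix of $N$ on $J_a$ has norm at most $\exp(\varepsilon+32t^2+2\eta)$. Let $\mathbf u'$ and $\mathbf v'$ be the parts of $\mathbf u$ and $\mathbf v$ outside the sets $J_a$, and put
$$o_j=\sum_{a:\,j\notin J_a}(X_a)_{jj}^2\in[0,1].$$
Lemma 7d) gives $\mathbb E\sum_j\omega_jo_j\le\eta^4$. Since $\mathbb E|u_j|^4=2\omega_j^2$, the Cauchy–Schwarz inequality yields
$$\|\mathbf u'\|^2=\mathbb E\sum_j|u_j|^2o_j\le\Big(\sum_j2\omega_j\Big)^{1/2}\Big(\mathbb E\sum_j\omega_jo_j^2\Big)^{1/2}\le\sqrt2\,\eta^2 .$$
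No independence of $o_j$ and $u_j$ is needed here. The same bound holds for $\mathbf v'$. Since $\|N\|\le2$,
$$\Lambda\le\exp(\varepsilon+32t^2+2\eta)+2\|\mathbf u'\|+2\|\mathbf v'\|<1.001 .$$
The two bounds contradict each other, so (8) holds.

Q.E.D.

## 5. CONVERGENCE OF THE FIXED POINT AND MODULUS ALGORITHMS.

From now on $M$ is real, $I+M$ is invertible, and $D$ is the matrix in (1). The constant $C$ is that of Theorem 1.

**Corollary 1.** Let $\alpha(D)$ be the infimum of the operator norms of $D$ induced by absolute norms on $R^m$. Then
$$\theta(D)\le\alpha(D)\le\nu(D)\le C(\ln m)^3\,\theta(D).$$

Proof:

A diagonal $T$ with entries in $[-1,1]$ has operator norm at most one in every absolute norm. So $\rho(DT)$ is at most the corresponding norm of $D$. The norms $\|\Gamma x\|$ are absolute, which gives the second inequality. The third is Theorem 1.

Q.E.D.

The condition $\|\Gamma D\Gamma^{-1}\|<\gamma$ says that $\gamma^2W-D^tWD$ is positive definite, where $W=\Gamma^2$. This is a linear matrix inequality in $W$. Thus semidefinite programming determines $\theta(D)$, $\mu(D)$ and $\alpha(D)$ within a factor $O(\ln^3m)$, and supplies the norm.

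**Corollary 2.** Suppose that $C(\ln m)^3\theta(D)<\gamma<1$. Then there is a positive diagonal $\Gamma$ such that, for every $q$ and every starting point, iteration (1) converges to the unique fixed point $z^*$, with
$$\|\Gamma(z^{(n)}-z^*)\|\le\gamma^n\|\Gamma(z^{(0)}-z^*)\| .$$
Moreover $x^t\Gamma^2Mx>0$ for all $x\ne0$, and $(q,M)$ is solvable by the modulus and block modulus algorithms of [6].

Proof:

Theorem 1 gives a $\Gamma$ with $\|\Gamma D\Gamma^{-1}\|<\gamma$. So (1) is a contraction with factor $\gamma$ in the norm $\|\Gamma\cdot\|$.

If $x\ne0$ and $y=Mx$, then $x-y=D(x+y)$, and hence
$$4\sum_j\Gamma_{jj}^2x_jy_j=\|\Gamma(x+y)\|^2-\|\Gamma(x-y)\|^2>0 .$$
A principal pivot exchanges some $x_j$ with $y_j$, and passing to a principal submatrix sets some $x_j$ to zero. Both operations preserve this inequality. So every principal pivot submatrix $\tilde M$ has $I+\tilde M$ invertible and
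$$\|\tilde\Gamma(I+\tilde M)^{-1}(I-\tilde M)\tilde\Gamma^{-1}\|<1,$$
where $\tilde\Gamma$ is the corresponding part of $\Gamma$. This is the hypothesis under which Theorems 3 and 4 of [6] prove the two algorithms correct.

Q.E.D.

The quantity $\theta(D)$ cannot be replaced by $\rho(D)$, or by the real eigenvalues of the matrices $DT$, even for P-matrices. To see this, consider the matrix $A_{jk}=\mathrm{sign}(k-j)$ used by Rump [10]. Its principal minors are $1$ for even order and $0$ for odd order, so
$$2\det(I-AT)=\prod_j(1+T_{jj})+\prod_j(1-T_{jj}).$$
Let $m$ be even, let $S$ be a signature matrix of trace zero, and put $D=cAS$ with $0<c<1$. The formula shows that $\rho(D)=c$, and that the real eigenvalues of every $DT$ lie in $[-c,c]$. In particular, $M=(I-D)(I+D)^{-1}$ is a P-matrix, by the argument that opens the proof of Theorem 2. Yet
$$\alpha(D)\ge\rho(DS)=c\cot(\pi/2m),$$
which grows linearly with $m$.

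## 6. COMPLEXITY UNDER A FIXED SPECTRAL BOUND.

The handicap of $M$ is the least $\kappa\ge0$ such that
$$\sum_j\big(-x_j(Mx)_j\big)_+\le(1+4\kappa)\sum_j\big(x_j(Mx)_j\big)_+\qquad\text{for all }x.$$
The optimized handicap is the infimum of the handicaps of $\Gamma^2M$, or equivalently of $\Gamma M\Gamma^{-1}$, over positive diagonal $\Gamma$. E.-Nagy and Végh [4, Theorem 1.5] proved that a rational problem $(q,M)$ with a P-matrix can be solved in time polynomial in the input length and the optimized handicap. No scaling need be supplied. Related uses of cycle products and scalings appear in [7].

**Theorem 2.** Let $0<\delta<1$ and $\mu(D)\le1-\delta$. This holds, in particular, if $\theta(D)\le(1-\delta)/2$. Then $M$ is a P-matrix with optimized handicap at most $2^{10}m^6\delta^{-6}$. If $M$ and $q$ are rational, then $(q,M)$ is solvable in time polynomial in the input length and $1/\delta$.

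Proof:

The statement about $\theta$ is Lemma 1. Suppose that $x\ne0$ and $x_j(Mx)_j\le0$ for all $j$. Then $u=(I+M)x\ne0$ satisfies $|u|\le|Du|$, so some $DT$ has the eigenvalue $1$. This is excluded, so $M$ is a P-matrix by the sign reversal criterion [2].

Let $h_{jk}=\max_T|N_{jk}(T)|$, over real diagonal $T$ with $\|T\|\le1$. By (3), $h_{jj}\le1/\delta$. We first show that
$$h_{jk}h_{kj}\le\delta^{-2}. \tag{11}$$
Assume that $j\ne k$ and $H=h_{jk}h_{kj}>0$. Choose $a=N(T)e_k$ with $|a_j|=h_{jk}$, and $a'=N(T')e_j$ with $|a'_k|=h_{kj}$. Put $\beta=\sqrt{h_{jk}/h_{kj}}$ and $w=a+i\beta a'$. Then
$$w=Du,\qquad u=Ta+i\beta T'a'+e_k+i\beta e_j .$$
Since $a$ and $a'$ are real, we have $|Ta+i\beta T'a'|\le|w|$, $|w_k|\ge\sqrt H$ and $|w_j|\ge\beta\sqrt H$. Thus $|u|\le(1+H^{-1/2})|w|$, which implies $(1+H^{-1/2})\mu(D)\ge1$. This proves (11).

Next, with $B=64m^2\delta^{-3}$, we show that
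$$h_{jk}h_{kl}\le Bh_{jl}. \tag{12}$$
Assume that the left side is positive. Let $T$ attain $h_{kl}$, and start with a $T'$ attaining $h_{jk}$. As long as there is an $n$ with
$$T'_{nn}\ne T_{nn}\quad\text{and}\quad|N_{jn}(T')|\,h_{nk}\le h_{jk}/(4m),$$
replace $T'_{nn}$ by $T_{nn}$. By (2), each of these at most $m$ replacements changes $N_{jk}(T')$ by at most $h_{jk}/(2m)$. So at the end $|N_{jk}(T')|\ge h_{jk}/2$.

Again by (2),
$$h_{kl}\le|N_{kl}(T')|+2\sum_{n:\,T'_{nn}\ne T_{nn}}h_{kn}|N_{nl}(T')| .$$
If the first term is at least $h_{kl}/2$, take $n=k$. Otherwise take an $n$ in the sum with $h_{kn}|N_{nl}(T')|\ge h_{kl}/(4m)$, and use the stopping rule and (11). In both cases
$$|N_{jn}(T')N_{nl}(T')|\ge\delta^2h_{jk}h_{kl}/(16m^2).$$
Now change $T'_{nn}$ by $s=\pm1$, staying in $[-1,1]$. This changes $N_{jl}$ by $sN_{jn}N_{nl}/(1-sN_{nn})$. The change has modulus at most $2h_{jl}$, and $|1-sN_{nn}|\le2/\delta$. This proves (12).

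By (12), the product of the $h_{jk}$ along a cycle of length $n$ is at most $B^{n-1}/\delta\le B^n$. By (S), after a diagonal similarity of $M$ we may assume that all $h_{jk}\le B$. Then $\|N(T)\|\le mB$ for all $T$.

Let $y=Mx$, $u=x+y$ and $z=x-y=Du$. Write $u=Tz+f$, with $\|T\|\le1$ and $|f|=(|u|-|z|)_+$. Then $z=N(T)f$ and $f_j^2\le(u_j^2-z_j^2)_+=4(x_jy_j)_+$. Hence
$$4\sum_j(-x_jy_j)_+\le\|z\|^2\le(mB)^2\|f\|^2\le4(mB)^2\sum_j(x_jy_j)_+ .$$
The handicap is therefore at most $(mB)^2/4=2^{10}m^6\delta^{-6}$, and the theorem of [4] completes the proof.

Q.E.D.

## 7. CONCLUSIONS.

For real data, the spectral radii of the matrices $DT$ determine the best absolute norm of $D$ within a factor $O(\ln^3m)$, and a weighted Euclidean norm always attains this accuracy. In this sense, the use of spectral radii in [6] has a theoretical basis for nonsymmetric problems. The hypothesis concerns all of the matrices $DT$, however, and not only the finitely many whose eigenvalues were computed there.

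The constant $C$ obtained here is very large, so Theorem 1 is a statement about the order of growth. It is not claimed that the exponent $3$ is best possible, and nothing is claimed for complex matrices. Whether $\nu(D)/\theta(D)$ is bounded over all real matrices is left open.
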